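# Improving on Singular Value Shrinkage and Block-wise Stein Priors by Adding an Arbitrary Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

The singular value shrinkage prior and the block-wise Stein prior give minimax estimators of a $d$-dimensional normal mean with known variance. Matsuda and Komaki (2017) improved them asymptotically by adding particular kinds of shrinkage. We show that an arbitrary estimator can be added, with exact dominance at any given sample size $N$. This holds for $n\times m$ matrices with $m\ge2$ and $n\ge m+2$, and for block sizes with $\sum_b\min(d_b,2)\ge3$. An explicit rule, which evaluates the added estimator once on perturbed data, strictly dominates the generalized Bayes estimator. For a tuning constant $0<\eta\le1/200$, its risk at $\theta$ is at most $1+O(\eta)$ times the risk of the added estimator at $\theta/\sqrt{1+\eta}$, plus $O(\ell/(\eta N))$, where $\ell=\log(d+N\|\theta\|^2)$. A non-constructive argument gives an admissible dominating estimator whose root risk exceeds that of the added estimator, at the same point, by at most $O(\ell/\sqrt N)$. A corresponding result holds for predictive densities. All constants are absolute. We also give worst-case lower bounds, and applications to multivariate and wavelet regression.

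## 1 Introduction

Let $Y$ be the average of $N$ independent $n\times m$ matrices with mean $M$ and independent standard normal errors, where $n\ge m+2$. The problem is to estimate $M$ under the loss $\|\hat M-M\|^2$. Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, and we identify $M$ with a vector $\theta$ of dimension $d=nm$.

Efron and Morris (1972) obtained a minimax estimator by shrinking the singular values of $Y$. Efron and Morris (1976) improved it by a further scalar shrinkage. The Bayesian counterpart of the first estimator is given by the superharmonic prior
$$\pi_{\rm SVS}(M)=\det(M^\top M)^{-(n-m-1)/2}$$
of Matsuda and Komaki (2015). For a vector divided into blocks $\theta^{(1)},\dots,\theta^{(B)}$ of sizes $d_1,\dots,d_B$, a similar role is played by the block-wise Stein prior
$$\pi_{\rm BS}(\theta)=\prod_{b=1}^B\|\theta^{(b)}\|^{-(d_b-2)_+}.$$
Brown and Zhao (2009) showed that scalar shrinkage improves its generalized Bayes estimator too.

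Matsuda and Komaki (2017) multiplied these priors by $\|\theta\|^{-\gamma}$, and multiplied $\pi_{\rm SVS}$ also by powers of the column norms. They obtained risk reductions of order $N^{-2}$ as $N\to\infty$; see also Matsuda, Komaki and Strawderman (2023). The column factors are meant to add variable selection to rank reduction without losing anything. This raises a general question. Which other structures can be exploited by an estimator that is never worse than the one based on $\pi_{\rm SVS}$ or $\pi_{\rm BS}$, and how fully?

Optimizing risk under a uniform constraint goes back to Hodges and Lehmann (1952) and Bickel (1983). George (1986) and Bhagwat, Strawderman and George (2026) combined several shrinkage targets while keeping minimaxity, so their benchmark is $Y$ itself. Oracle inequalities are known for combining projection or affine estimators (Leung and Barron, 2006; Dai et al., 2014; Bellec, 2018), data-driven supports (Bellec, 2016) and Lipschitz estimators (Bellec and Zhang, 2021). They carry a positive remainder against every candidate and so give no dominance.

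We show that every structure can be exploited, up to a small relative error and a logarithmic remainder. Write $R^{(N)}$ for the quadratic risk and put
$$\ell_N(\theta)=\log(d+N\|\theta\|^2).$$
Let $\delta_0$ be the generalized Bayes estimator for $\pi_{\rm SVS}$ with $m\ge2$, and let $\delta_1$ be any measurable estimator. For $0<\eta\le1/200$, we construct explicitly an estimator $\hat\theta_\eta$ such that, for all $\theta$,
$$R^{(N)}(\theta,\hat\theta_\eta)<R^{(N)}(\theta,\delta_0),\qquad
R^{(N)}(\theta,\hat\theta_\eta)\le(1+122\eta)\,R^{(N)}\Big(\frac{\theta}{\sqrt{1+\eta}},\delta_1\Big)+\frac{C\ell_N(\theta)}{\eta N}$$
(Theorem 1). Here and below, $C$ denotes an absolute constant that may change from line to line. The construction uses one evaluation of $\delta_1$, together with the posterior mean and covariance under $\pi_{\rm SVS}$. It needs no smoothness of $\delta_1$ and no knowledge of its risk. The small gain from scalar shrinkage pays for the errors of a confidence bound, and this bound decides how far to move toward $\delta_1$.

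We also prove that there is an admissible estimator $\delta$ that dominates $\delta_0$ and satisfies
$$\sqrt{R^{(N)}(\theta,\delta)}\le\sqrt{R^{(N)}(\theta,\delta_1)}+C\ell_N(\theta)/\sqrt N,$$
with an analogue for prediction under the Kullback–Leibler loss (Theorem 2). This result is not constructive, and the underlying prior depends on $N$ and $\delta_1$. The last remainder has the right order in the worst case, and so does that of Theorem 1 when $\eta\ge d^{-1/2}$ (Theorem 3). The same conclusions hold for $\pi_{\rm BS}$ if $\sum_b\min(d_b,2)\ge3$ (Theorem 4). We make no claim about finite-sample dominance by the particular priors of Matsuda and Komaki (2017).

It matters that the dimension enters only through a logarithm. Unbiased risk estimates typically fluctuate by about $\sqrt d/N$, and a remainder of that size would swamp the risk in very sparse or smooth problems. We avoid it by bounding the posterior covariance in terms of the loss, uniformly in $n$ and $m$. The bound rests on a representation of the marginal density of $\pi_{\rm SVS}$ as a Gaussian integral over a convex body.

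Section 2 collects risk bounds that use only a few properties of the prior. Section 3 treats the singular value shrinkage prior and multivariate linear regression. Section 4 treats the block-wise Stein prior.

## 2 Risk bounds for regular priors

Let $Y\sim{\rm N}_d(\theta,N^{-1}I_d)$. The priors that we improve on are homogeneous, so multiplication by $\sqrt N$ reduces estimation to the case $N=1$. We take $N=1$ unless $N$ is displayed, and then write $R$ and $\ell$. For $i=0,1,*$, the loss and risk of $\delta_i$ are $L_i=\|\delta_i(Y)-\theta\|^2$ and $R_i={\rm E}_\theta L_i$. Put
$$s(\theta)=(2d+\|\theta\|^2)^{-1}.$$

Two elementary inequalities are used repeatedly. First,
$${\rm E}\,T_+\le\frac{{\rm Var}\,T}{4a}\qquad\text{if }{\rm E}\,T\le-a<0,\tag{1}$$
because $(x-a)_+\le x^2/(4a)$. Second,
$${\rm E}\,\frac1{d+\|U\|^2}\le6s(\theta)\qquad\text{if }U\sim{\rm N}_d(\theta,\sigma^2I_d),\ \sigma^2\le2,\tag{2}$$
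because $(2d+\|\theta\|^2)/(d+\|U\|^2)\le2+2\|U-\theta\|^2/d$.

### 2.1 Estimation

Let $\pi_0$ be a prior that is homogeneous of degree $D-d$ and has a finite marginal density. Let $\delta_0$ be its generalized Bayes estimator. The Jacobian $H_0$ of $\delta_0$ is the posterior covariance matrix. We call $\pi_0$ *regular with index $D$* if the following conditions hold.

- **(R1)** $\langle y,y-\delta_0(y)\rangle\le d-D$ and $0\preceq H_0(y)\preceq4I$ for all $y$.
- **(R2)** $D\le R_0(\theta)\le d$ for all $\theta$.
- **(R3)** For each $\theta$ there is a random variable $\Phi_0\ge\|H_0(Y)\|^2$ with ${\rm E}_\theta\Phi_0\le22R_0$ and ${\rm Var}_\theta\Phi_0\le1300R_0$.

In the rest of this section, $\pi_0$ is regular with $D\ge3$. Define
$$\delta_*(y)=\delta_0(y)-\frac{D-2}{d+\|y\|^2}\,y.\tag{3}$$
This is a smoothed form of the scalar shrinkage of Efron and Morris (1976) and Brown and Zhao (2009). Let $H$ be the Jacobian of $\delta_*$, and let
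$$S=\langle Y-\theta,\delta_*(Y)-\theta\rangle-{\rm tr}\,H(Y).$$

**Lemma 1.** *The matrix $H$ is symmetric and $-I\preceq H\preceq5I$. For every $\theta$,*
$$0<R_*\le R_0-(D-2)^2s(\theta),\tag{4}$$
$${\rm E}_\theta S=0,\qquad{\rm E}_\theta S^2\le CR_*,\qquad{\rm Var}_\theta L_*\le CR_*,\tag{5}$$
$${\rm E}_\theta\big(\|H\|^2-200L_*\big)_+\le C.\tag{6}$$

*Proof.* Put $\gamma=D-2$ and $u=\delta_*-\delta_0$. By Stein's lemma and (R1),
$$R_*-R_0={\rm E}_\theta\big[\|u\|^2+2\langle u,\delta_0-Y\rangle+2\,{\rm div}\,u\big]
\le{\rm E}_\theta\frac{\gamma^2+2\gamma(d-D)-2\gamma(d-2)}{d+\|Y\|^2}.$$
The numerator equals $-\gamma^2$, so Jensen's inequality gives the upper bound in (4). Since $\|u\|\le\gamma/(2\sqrt d)\le\sqrt D/2$, condition (R2) gives $R_*\ge R_0/4>0$.

The Jacobian of $u$ is symmetric, with eigenvalues at most $\gamma/d<1$ in absolute value. This proves the bounds on $H$. It also gives
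$$\|H\|^2\le\Phi:=2\Phi_0+2D,\qquad{\rm E}_\theta\Phi\le184R_*,\qquad{\rm Var}_\theta\Phi\le CR_*.$$
The Gaussian Poincaré inequality yields ${\rm Var}_\theta L_*\le4{\rm E}_\theta\|H(\delta_*-\theta)\|^2\le100R_*$. Then (6) follows from (1) with $T=\Phi-200L_*$.

Finally, $\delta_*$ is Lipschitz. Thus ${\rm E}_\theta S=0$ by Stein's lemma, and ${\rm E}_\theta S^2=R_*+{\rm E}_\theta\,{\rm tr}(H^2)\le CR_*$ by the second-order Stein formula (Bellec and Zhang, 2021, Theorem 2.1). □

For a finite measure $\mu$, let $r(\mu)=\inf_\delta\int R(\theta,\delta)\,d\mu$. The next lemma bounds the cost of not knowing which of two priors generated $\theta$. Apart from the small term $s/2$, the whole cost is charged to one of them.

**Lemma 2.** *Let $\mu=\mu_0+\mu_1$, where $\mu_0$ and $\mu_1$ are finite measures with finite support. Let $\delta_1$ be any estimator, and let $\varepsilon=\varepsilon(\theta)$ take values in $(0,1]$. Then*
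$$r(\mu)\le\int R_*\,d\mu_0+\int\Big\{(1+\varepsilon)R_1+\frac{C\ell^2}{\varepsilon}\Big\}d\mu_1+\frac12\int s\,d\mu.\tag{7}$$

*Proof.* We may assume that $\mu_1\ne0$ and $\int R_1\,d\mu_1<\infty$. Let $f$ and $f_1$ be the marginal densities of $\mu$ and $\mu_1$, and put
$$w=f_1/f,\qquad F=-\log w\ge0,\qquad b=y+\nabla\log f_1,\qquad g=b-\delta_*.$$
The Bayes estimators for $\mu_1$ and $\mu$ are $b$ and $b+\nabla F$. Both are bounded, so $\nabla F$ is bounded. Write ${\rm E}^1[\cdot]=\int{\rm E}_\theta[\cdot]\,d\mu_1$.

Replacing $\delta_*$ by $\delta_*+wg$ reduces the $\mu$-integrated risk by
$$\int\big(2w\langle g,g+\nabla F\rangle-w^2\|g\|^2\big)f\,dy
={\rm E}^1\big[\|g\|^2+(1-w)\|g\|^2+2\langle g,\nabla F\rangle\big].$$
Since $b$ is the posterior mean under $\mu_1$,
$${\rm E}^1\|g\|^2=\int(R_*-R_1)\,d\mu_1+{\rm E}^1\|b-\delta_1\|^2,$$
$${\rm E}^1\langle g,\nabla F\rangle={\rm E}^1\langle\theta-\delta_*,\nabla F\rangle=-{\rm E}^1[FS],$$
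where the last equality is Stein's lemma. Using $\|g\|^2+\|b-\delta_1\|^2\ge\|\delta_1-\delta_*\|^2/2$, we obtain
$$r(\mu)\le\int R_*\,d\mu_0+\int R_1\,d\mu_1+{\rm E}^1\Big[2FS-\frac{1-w}2\|\delta_1-\delta_*\|^2\Big].\tag{8}$$

Put $a(y)=\log\{12d(d+\|y\|^2)\}$ and $a_\theta=\log\{12d^2(2d+\|\theta\|^2)\}$, so that $1+a_\theta\le C\ell(\theta)$. From $x\le(1+x)(1-e^{-x})$ with $x=\min(F,a_\theta)$,
$$F\le(1+a_\theta)(1-w)+(F-a(Y))_++(a(Y)-a_\theta)_+.$$
Also $2x_+S_+\le de^x+S^2/d$ for every real $x$, because $x_+^2\le e^x$. Hence the expression in brackets in (8) is at most
$$\Big\{2(1+a_\theta)S-\frac12\|\delta_1-\delta_*\|^2\Big\}_++de^{F-a(Y)}+de^{a(Y)-a_\theta}+\frac{2S^2}d.\tag{9}$$

Since $e^Ff_1=f$, inequality (2) gives ${\rm E}^1[de^{F-a(Y)}]\le\frac12\int s\,d\mu$. For each $\theta$, the third term of (9) has expectation $1$. The fourth has expectation at most $C$, by (5) and $R_*\le d$.

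From $\|\delta_1-\delta_*\|^2\ge\varepsilon(L_*/2-L_1)$, the first term of (9) is at most
$$\varepsilon L_1/2+\{2(1+a_\theta)S-\varepsilon L_*/4\}_+.$$
By (5), the variable in braces has mean $-\varepsilon R_*/4$ and variance at most $C\ell^2R_*$. By (1), its positive part has expectation at most $C\ell^2/\varepsilon$. Substituting these bounds into (8) gives (7). □

### 2.2 Prediction

Let $\widetilde Y\sim{\rm N}_d(\theta,I_d)$ be independent of $Y\sim{\rm N}_d(\theta,N^{-1}I_d)$, where $N\ge1$. The Kullback–Leibler risk of a predictive density $\hat p$ is
$$R_{\rm KL}(\theta,\hat p)={\rm E}_\theta\log\frac{p(\widetilde Y\mid\theta)}{\hat p(\widetilde Y\mid Y)}.$$
Let $\pi$ have a finite marginal density. Write $\hat p_\pi$ for its Bayesian predictive density and $\delta^\pi_t$ for its posterior mean when the variance is $1/t$. Theorem 1 of Brown, George and Xu (2008) can be written as
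$$R_{\rm KL}(\theta,\hat p_\pi)=\frac12\int_N^{N+1}R^{(t)}(\theta,\delta_t^\pi)\,dt.\tag{10}$$
In particular, for a finitely supported $\mu$, the Bayes risks of the two problems satisfy
$$r_{\rm KL}(\mu)=\frac12\int_N^{N+1}r^{(t)}(\mu)\,dt.\tag{11}$$

### 2.3 From Bayes risk to risk

We need the following version of the classical minimax theorem. It applies to both estimation and prediction.

**Lemma 3.** *Let $\rho$ be a real function on $\mathbb R^d$. Suppose that the Bayes risk of every finitely supported prior $\mu$ is at most $\int\rho\,d\mu$. Then some admissible procedure has risk at most $\rho$ everywhere.*

*Proof.* Choose $\theta_1=0,\theta_2,\dots$ so that the points $(\theta_k,\rho(\theta_k))$ are dense in the graph of $\rho$. Fix $j$. Because the loss is convex, the vectors in $\mathbb R^j$ that lie above the risk of some procedure at $\theta_1,\dots,\theta_j$ form a convex set. Its closure contains $(\rho(\theta_k))_{k\le j}$. Otherwise a separating hyperplane would give a prior violating the hypothesis, since Bayes rules for finitely supported priors have finite risk everywhere. So there is a procedure $q_j$ with risk at most $\rho(\theta_k)+1/j$ at $\theta_k$ for all $k\le j$.

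The sequence $(q_j)$ is bounded in $L^1$ with respect to the law of $Y$ at $\theta=0$, multiplied by Lebesgue measure in the case of prediction. By the theorem of Komlós (1967), the Cesàro means of a subsequence converge almost everywhere to some $q$. The averages of terms $j+1,\dots,2j$ of that subsequence have the same limit. Convexity and Fatou's lemma show that $q$ has risk at most $\rho(\theta_k)$ at every $\theta_k$.

For prediction, Fatou's lemma is applied to the nonnegative integrand $p\log(p/q)-p+q$. The limit $q$ is then normalized to a density, which does not increase this integral. In both problems the risk is lower semicontinuous in $\theta$, again by Fatou's lemma. Hence the risk of $q$ is at most $\rho$ everywhere.

The same limiting argument shows that, among the procedures with risk at most $\rho$, one minimizes the risk at $0$. By strict convexity it is unique up to null sets. Any procedure at least as good would also be a minimizer, so this procedure is admissible. □

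## 3 Improving on the singular value shrinkage prior

In this section $\pi_0=\pi_{\rm SVS}$, $d=nm$, $D=m(m+1)$ and $k=n-m-1\ge1$.

### 3.1 Marginal density and posterior covariance

**Lemma 4.** *Let $\mathcal A$ be the set of $m\times k$ matrices with operator norm at most one. The marginal density of $\pi_{\rm SVS}$ is proportional to*
$$f(Y)=\int_{\mathcal A}\exp\big(-\|YA\|^2/2\big)\,dA.\tag{12}$$

*Proof.* The map $M\mapsto K=M^\top M$ sends Lebesgue measure on $n\times m$ matrices to a multiple of $(\det K)^{(n-m-1)/2}dK$. Hence it sends $\pi_{\rm SVS}(M)dM$ to a multiple of $dK$.

Let $(O_1,O_2)$ be a uniformly distributed $n\times n$ orthogonal matrix, where $O_1$ has $m+1$ columns and $O_2$ has $k$. Consider the measure of $M=O_1G$, where $G$ has Lebesgue measure on $(m+1)\times m$ matrices. It is also sent to a multiple of $dK$. Both measures are invariant under left orthogonal multiplication, for which $K$ is a maximal invariant. They are therefore proportional.

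Integrating out $G$ shows that the marginal density is proportional to ${\rm E}\exp(-\|O_2^\top Y\|^2/2)$. Write $Y=\Psi(Y^\top Y)^{1/2}$ with $\Psi^\top\Psi=I_m$. Then $\|O_2^\top Y\|=\|YA\|$, where $A=\Psi^\top O_2$ is distributed as an $m\times k$ corner of a uniform orthogonal matrix. For $m+k\le n$, such a corner has density proportional to $\det(I-A^\top A)^{(n-m-k-1)/2}$ on $\mathcal A$ (Eaton, 1989, Chapter 7). Here the exponent is zero. □

**Lemma 5.** *For $m\ge1$ and $n\ge m+2$, the prior $\pi_{\rm SVS}$ is regular with index $m(m+1)$.*

*Proof.* The prior is homogeneous of degree $-mk=D-d$. Let ${\rm E}^A$ denote expectation over $A$ under the density proportional to the integrand in (12). Then
$$\delta_0(Y)=Y+\nabla\log f(Y)=YQ,\qquad Q=I_m-{\rm E}^A[AA^\top].$$
Here $0\preceq Q\preceq I_m$, and $Q$ is a smooth function of $Y^\top Y$.

*Condition (R1).* The function $t^{mk}f(tY)=\int_{t\mathcal A}\exp(-\|YA\|^2/2)\,dA$ increases with $t>0$. Differentiation at $t=1$ gives $\langle Y,Y-\delta_0\rangle\le mk=d-D$.

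We have $H_0\succeq0$ because $H_0$ is a covariance matrix. The bound $H_0\preceq4I$ is equivalent to convexity of $3\|Y\|^2/2-\log f(Y)$. This function depends only on the singular values, so it suffices to prove convexity on diagonal matrices (Lewis, 1995).

Let $Y$ be diagonal with nonzero entries $\sigma_1,\dots,\sigma_m$, and let $A_i$ be the rows of $A$. The second derivative of $\log f$ in the diagonal direction $x\in\mathbb R^m$ is
$$-\sum_ix_i^2\,{\rm E}^A\|A_i\|^2+{\rm Var}^A\Big(\sum_ix_i\sigma_i\|A_i\|^2\Big).$$
The law of $A$ is a Gaussian law, with precision $\sigma_i^2$ in row $i$, restricted to a convex set. The inequality of Brascamp and Lieb (1976) therefore gives
$${\rm Var}^A\varphi\le\sum_i\sigma_i^{-2}\,{\rm E}^A\|\nabla_{A_i}\varphi\|^2$$
for smooth $\varphi$. Hence the second derivative is at most $3\sum_ix_i^2{\rm E}^A\|A_i\|^2\le3\|x\|^2$. By continuity this holds for all diagonal $Y$.

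*Condition (R2).* The upper bound is minimaxity (Matsuda and Komaki, 2015). For the lower bound, homogeneity shows that
$$t^D\int\exp\big(t\langle Y,M\rangle-t^2\|M\|^2/2\big)\pi_{\rm SVS}(M)\,dM$$
does not depend on $t>0$. Differentiating at $t=1$ gives ${\rm tr}\,H_0=D+\langle\delta_0,Y-\delta_0\rangle$. Stein's lemma then yields ${\rm E}_M\langle\delta_0,\delta_0-M\rangle=D$, and so
$$R_0=D+{\rm E}_M\langle M,Y-\delta_0\rangle.$$

Let $Y=\sum_i\sigma_iu_iv_i^\top$ be the singular value decomposition, and put $z_i=u_i^\top Mv_i$. By the symmetry of $\mathcal A$, the matrix $Q$ is diagonal in the basis $(v_i)$. Thus $Y-\delta_0=\sum_ic_iu_iv_i^\top$, where $c_i\ge0$ depends only on the singular values. Under $M=0$, changing the sign of any term $u_iv_i^\top$ preserves the law of $Y$. Averaging the likelihood ratio over these signs gives
$${\rm E}_M[c_iz_i]=e^{-\|M\|^2/2}\,{\rm E}_0\Big[c_iz_i\sinh(\sigma_iz_i)\prod_{j\ne i}\cosh(\sigma_jz_j)\Big]\ge0.$$
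Therefore $R_0\ge D$.

*Condition (R3).* If $Y^\top\Delta=0$, the derivative of $Y^\top Y$ in the direction $\Delta$ vanishes, so $H_0\Delta=\Delta Q$. Apply this to the matrices whose columns lie in an $(n-m)$-dimensional subspace orthogonal to the columns of $Y$. On the remaining $m^2$ dimensions use $H_0\preceq4I$. This gives
$$\|H_0\|^2\le(n-m)\|Q\|^2+16m^2.$$

Choose a fixed $(n-m)\times n$ matrix $P$ with orthonormal rows and $PM=0$. Then $PY$ is a standard Gaussian matrix and $P(\delta_0-M)=PYQ$. Put
$$\sigma_{\min}=\min_{\|x\|=1}\|PYx\|,\qquad\zeta=\big(\sqrt{n-m}-\sqrt m-\sigma_{\min}\big)_+.$$
We have $\Pr(\zeta>x)\le e^{-x^2/2}$ for $x>0$ (Davidson and Szarek, 2001, Theorem II.13); if $n-m<m$, then $\zeta=0$. In particular ${\rm E}\zeta^2\le2$ and ${\rm E}\zeta^4\le8$.

Since $\sigma_{\min}\|Q\|\le\sqrt{L_0}$ and $\|Q\|\le\sqrt m$,
$$\sqrt{n-m}\,\|Q\|\le\sqrt{L_0}+m+\sqrt m\,\zeta.$$
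We may therefore take $\Phi_0=3L_0+19m^2+3m\zeta^2$. Its mean is at most $3R_0+19D\le22R_0$. The Poincaré inequality gives ${\rm Var}\,L_0\le64R_0$, so
$${\rm Var}\,\Phi_0\le18(64R_0+8m^2)\le1300R_0.\qquad□$$

### 3.2 Addition of an arbitrary estimator

Let $m\ge2$, let $\delta_1$ be any measurable estimator, and fix $0<\eta\le1$. Put
$$c=\sqrt{1+\eta},\qquad v=1+1/\eta,\qquad\lambda=\eta/10.$$
Draw $W\sim{\rm N}_d(0,I_d)$ independently of $Y$, and set
$$U=Y+\sqrt\eta\,W,\qquad V=Y-W/\sqrt\eta.$$
Then $U\sim{\rm N}_d(\theta,c^2I_d)$ and $V\sim{\rm N}_d(\theta,vI_d)$ are independent. This way of splitting a Gaussian observation is standard in aggregation (Nemirovski, 2000).

With $\delta_*$ from (3) and its Jacobian $H$, both evaluated at $Y$, define
$$h=c\,\delta_1(U/c)-\delta_*,\qquad\Lambda=\log\frac{12(d+\|U\|^2)}{\lambda},$$
$$\hat G=\langle V-\delta_*,h\rangle-\frac{\lambda v}2\|h\|^2+\frac{\log\det(I+\lambda H)-\Lambda}{\lambda}.$$
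The proposed estimator is
$$\hat\theta_\eta=\delta_*+\omega h,\qquad\omega=\min\Big\{1,\frac{2\hat G_+}{\|h\|^2}\Big\},\tag{13}$$
with $\omega=0$ if $h=0$. For general $N$, apply (13) to $\sqrt NY$ and to $y\mapsto\sqrt N\delta_1(y/\sqrt N)$, and divide the result by $\sqrt N$.

**Theorem 1.** *Let $m\ge2$ and $n\ge m+2$, and let $\delta_0$ be the generalized Bayes estimator for $\pi_{\rm SVS}$. The following hold for every estimator $\delta_1$, every $N$ and every $\theta$.*

*(i) If $0<\eta\le1$, then*
$$R^{(N)}(\theta,\hat\theta_\eta)\le R^{(N)}(\theta,\delta_0)-\frac{(D-2)^2}{2N(2d+N\|\theta\|^2)}.\tag{14}$$

*(ii) If $0<\eta\le1/200$, then also*
$$R^{(N)}(\theta,\hat\theta_\eta)\le(1+122\eta)\,R^{(N)}\Big(\frac\theta{\sqrt{1+\eta}},\delta_1\Big)+\frac{C\ell_N(\theta)}{\eta N}.\tag{15}$$

*Proof.* Take $N=1$. By Lemma 5, the results of Section 2 apply. Put
$$G=\langle\theta-\delta_*,h\rangle,\qquad L=\|\hat\theta_\eta-\theta\|^2,\qquad L'=\|\delta_*+h-\theta\|^2.$$
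Then ${\rm E}L'=c^2R(\theta/c,\delta_1)$, and
$$L-L_*=\omega(\omega\|h\|^2-2G),\qquad L-L'=(1-\omega)\{2G-(1+\omega)\|h\|^2\}.$$
Suppose $h\ne0$. If $\omega>0$, then $\omega\|h\|^2\le2\hat G$. If $\omega<1$, then $\omega\|h\|^2\ge2\hat G$. Hence
$$L\le L_*+2(\hat G-G)_+,\qquad L\le L'+\{2(G-\hat G)-\|h\|^2\}_+.\tag{16}$$
Both inequalities are trivial when $h=0$.

We control $\hat G-G$ by a nonlinear Gaussian change of variables, the finite-dimensional case of the formula of Ramer (1974). Condition on $U$. Since $Y=U/c^2+V/v$, the vector $h$ is a smooth function of $V$ with Jacobian $-H/v$. The maps $V\mapsto V\mp\lambda vh$ have symmetric Jacobians $I\pm\lambda H\succeq I/2$, so they are injective. Substituting them into the ${\rm N}_d(\theta,vI_d)$ density and integrating gives
$${\rm E}[e_\pm\mid U]\le1,\qquad
e_\pm=\det(I\pm\lambda H)\exp\Big(\pm\lambda\langle V-\theta,h\rangle-\frac{\lambda^2v}2\|h\|^2\Big).\tag{17}$$
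By the definition of $\hat G$,
$$\lambda(\hat G-G)=\log e_+-\Lambda.\tag{18}$$

(i) The quantity $\Lambda$ is a function of $U$. From $2x_+\le e^x$, (17) and (2),
$$2\,{\rm E}(\hat G-G)_+\le\lambda^{-1}{\rm E}[e_+e^{-\Lambda}]\le{\rm E}\frac1{12(d+\|U\|^2)}\le\frac{s(\theta)}2.$$
Together with (16) and (4), this proves (14).

(ii) We have $\log e_++\log e_-=\log\det(I-\lambda^2H^2)-\lambda^2v\|h\|^2$. Since $\lambda^2H^2\preceq I/4$,
$$-\log\det(I-\lambda^2H^2)\le\tfrac43\lambda^2\|H\|^2.$$
Using (18) and $\lambda v\le1/5$, we obtain
$$2(G-\hat G)-\|h\|^2\le\frac2\lambda(\Lambda+\log e_-)+3\lambda\|H\|^2-\frac35\|h\|^2.$$
From $L_*\le2\|h\|^2+2L'$,
$$3\lambda\|H\|^2\le3\lambda(\|H\|^2-200L_*)_++120\eta\,(\|h\|^2+L').$$
As $120\eta\le3/5$, the terms in $\|h\|^2$ can be dropped. Thus (16) gives
$$L\le(1+120\eta)L'+\frac2\lambda(\Lambda+e_-)+3\lambda(\|H\|^2-200L_*)_+.$$

Now take expectations. We use (6), (17), the bound $(1+120\eta)c^2\le1+122\eta$, and
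$${\rm E}\Lambda\le\log\{120(3d+\|\theta\|^2)/\eta\}.$$
If $\eta\ge1/d$, then ${\rm E}\Lambda\le C\ell$, and (15) follows. If $\eta<1/d$, then (15) already follows from (i), because $R_0\le d<\ell/\eta$. □

By convexity, both bounds remain valid when (13) is averaged over several draws of $W$, or over its whole distribution. The latter gives a nonrandomized estimator. We have not optimized the numerical constants.

The estimator (13) also protects the realized loss. By (16)–(18) and Markov's inequality, its loss exceeds that of $\delta_*$ with probability at most $\eta/\{20(2d+N\|\theta\|^2)\}$.

The factor $\sqrt{1+\eta}$ in (15) is harmless for any risk bound on $\delta_1$ that does not increase when $\theta$ is moved toward the origin. Bounds in terms of rank, sparsity or a smoothness norm have this property.

### 3.3 Admissible improvements

If an explicit formula is not required, the comparison can be made at the same parameter value and the improvement can be made admissible.

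**Theorem 2.** *Let $m\ge2$, $n\ge m+2$ and $N\ge1$.*

*(i) For every estimator $\delta_1$ there is an admissible estimator $\delta$ that satisfies the dominance bound (14) and, for all $\theta$,*
$$\sqrt{R^{(N)}(\theta,\delta)}\le\sqrt{R^{(N)}(\theta,\delta_1)}+\frac{C\ell_N(\theta)}{\sqrt N}.\tag{19}$$

*(ii) For every predictive density $\hat p_1$ and every $0<\varepsilon\le1$, there is an admissible predictive density $\hat p$ such that, for all $\theta$,*
$$R_{\rm KL}(\theta,\hat p)<R_{\rm KL}(\theta,\hat p_{\pi_{\rm SVS}}),\qquad
R_{\rm KL}(\theta,\hat p)\le(1+\varepsilon)R_{\rm KL}(\theta,\hat p_1)+\frac{C\ell_N(\theta)^2}{\varepsilon N}.$$

*Proof.* (i) Take $N=1$. Where $R_1$ is finite, use $\varepsilon=\ell/(\ell+\sqrt{R_1})$ in Lemma 2. The expression in braces in (7) is then at most $\rho_1=(\sqrt{R_1}+C\ell)^2$.

Given a finitely supported $\mu$, let $\mu_1$ be its restriction to $\{\rho_1<R_*\}$. Lemma 2 gives
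$$r(\mu)\le\int\{\min(R_*,\rho_1)+s/2\}\,d\mu.$$
By Lemma 3, some admissible estimator has risk at most $\min(R_*,\rho_1)+s/2$. Now (14) follows from (4), and (19) follows from $s\le1\le\ell$.

(ii) Let $\mu=\mu_0+\mu_1$ be finitely supported, and let $t\in[N,N+1]$. Apply Lemma 2 after rescaling by $\sqrt t$, taking for $\delta_1$ the Bayes estimator for $\mu_1$. By (4) and $\ell_t\le2\ell_N$,
$$r^{(t)}(\mu)\le\int\Big\{R^{(t)}(\theta,\delta_t^{\pi_0})-\frac{s(\sqrt t\,\theta)}{2t}\Big\}d\mu_0+(1+\varepsilon)r^{(t)}(\mu_1)+\int\frac{C\ell_N^2}{\varepsilon N}\,d\mu_1.$$
Integrate over $t$, and use (10), (11) and $r_{\rm KL}(\mu_1)\le\int R_{\rm KL}(\theta,\hat p_1)\,d\mu_1$. This gives $r_{\rm KL}(\mu)\le\int\rho_0\,d\mu_0+\int\rho_1\,d\mu_1$, where now
$$\rho_0=R_{\rm KL}(\theta,\hat p_{\pi_0})-\int_N^{N+1}\frac{s(\sqrt t\,\theta)}{4t}\,dt,\qquad
\rho_1=(1+\varepsilon)R_{\rm KL}(\theta,\hat p_1)+\frac{C\ell_N^2}{\varepsilon N}.$$
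Take $\mu_1$ to be the restriction of $\mu$ to $\{\rho_1<\rho_0\}$, and apply Lemma 3 to $\min(\rho_0,\rho_1)$. □

Every admissible estimator of a normal mean is generalized Bayes (Brown, 1971). Part (i) therefore provides, for each $N$ and $\delta_1$, a prior that improves exactly on $\pi_{\rm SVS}$ and satisfies (19). The assumption $m\ge2$ is necessary, since for $m=1$ the estimator $\delta_0$ is itself admissible (Brown, 1971).

### 3.4 Order of the remainders

An estimator that dominates $\delta_0$ is minimax. The following random coding argument, of the kind introduced by Shannon, shows that minimaxity alone can force remainders of the above sizes.

**Theorem 3.** *Let $N=1$, $d\ge3$ and $0\le\eta\le1$. There is an estimator $\delta_1$ such that, for every minimax estimator $\delta$, some $\theta$ satisfies*
$$\ell(\theta)\le C(\sqrt d+\eta d),\qquad R\Big(\frac\theta{\sqrt{1+\eta}},\delta_1\Big)<\frac d8,\qquad R(\theta,\delta)>\frac d2.$$

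*Proof.* Let $a\ge2$ be a large absolute constant, and put
$$K=e^{\eta d/2+2a\sqrt d},\qquad\tau=aK,\qquad I_t=\frac d2\log\Big(1+\frac\tau t\Big),\qquad J=\big\lceil e^{I_{1+\eta}-a\sqrt d}\big\rceil.$$
Since $I_{1+\eta}\ge a\sqrt d$ and $I_1-I_{1+\eta}\le\eta d/2$,
$$J\le2e^{I_{1+\eta}-a\sqrt d},\qquad JK\ge e^{I_1+a\sqrt d}.\tag{20}$$
Draw $\theta_1,\dots,\theta_J$ independently from ${\rm N}_d(0,\tau I_d)$, and let $\mu_1$ be uniform on these points. Let $\delta_1$ be the Bayes estimator for the uniform prior on the points $\theta_j/\sqrt{1+\eta}$. Expectations below include the random points.

Let $\phi_t$ be the ${\rm N}_d(0,tI_d)$ density and $Z$ an independent standard normal vector. Put
$$Y_t=\theta_1+\sqrt t\,Z,\qquad\xi_{j,t}=\phi_t(Y_t-\theta_j)/\phi_{\tau+t}(Y_t).$$
For $j\ne1$ we have ${\rm E}[\xi_{j,t}\mid\theta_1,Z]=1$. Also, $\log\xi_{1,t}-I_t$ is half the difference of two $\chi^2_d$ variables. It has mean zero and variance at most $2d$, so
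$$\Pr\big(|\log\xi_{1,t}-I_t|>a\sqrt d/2\big)\le8/a^2.\tag{21}$$
Put $\alpha=8/a^2+2e^{-a/2}$.

First take $t=1+\eta$, and let $\beta$ be the posterior probability, given $Y_t$, of the indices $j\ne1$. Conditional Jensen's inequality, (20) and (21) give
$${\rm E}\beta\le{\rm E}\min(1,J/\xi_{1,t})\le\alpha.$$
The Bayes risk is half the expected squared distance between the parameter and a posterior draw, and these two are exchangeable given the data. Bounding their distance through the observation gives
$${\rm E}\int R\big(\theta/\sqrt{1+\eta},\delta_1\big)\,d\mu_1\le2\,{\rm E}[\|Z\|^2\beta]\le4d\sqrt\alpha,$$
where the last step uses the Cauchy–Schwarz inequality and ${\rm E}\|Z\|^4\le4d^2$.

Next take $t=1$ and $\mu=K\,{\rm N}_d(0,\tau I_d)+\mu_1$. Its marginal density is $f=f_0+f_1$, where $f_0=K\phi_{\tau+1}$. A minimax $\delta$ has $R\le d$ everywhere. Brown's identity $r(\mu)=d\,\mu(\mathbb R^d)-\int\|\nabla f\|^2/f$ therefore gives
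$$\int\{d-R(\theta,\delta)\}\,d\mu_1\le\mathcal I:=\int\frac{\|\nabla f\|^2}f\,dy.$$
Let $w=f_1/f$. By (20) and (21),
$${\rm E}\,w(Y_1)\le{\rm E}\min\{1,\xi_{1,1}/(JK)\}+1/K\le\alpha.$$
We have $\|\nabla f\|^2/f\le2\|\nabla f_0\|^2/f_0+2w\|\nabla f_1\|^2/f_1$. Moreover, $-\nabla\log f_1$ is the posterior mean of the noise under $\mu_1$. Hence
$${\rm E}\,\mathcal I\le2Kd/\tau+2\,{\rm E}[w(Y_1)\|Z\|^2]\le2d/a+4d\sqrt\alpha.$$

Finally, ${\rm E}\int\|\theta\|^2d\mu_1=\tau d$. Choose $a$ so that $40\sqrt\alpha+4/a<1/2$. Then the points can be fixed so that every minimax $\delta$ satisfies
$$\int\Big[\frac8dR\Big(\frac\theta{\sqrt{1+\eta}},\delta_1\Big)+\frac2d\{d-R(\theta,\delta)\}+\frac{\|\theta\|^2}{2\tau d}\Big]d\mu_1<1.$$
The three terms are nonnegative, so at some $\theta_j$ each is less than one. At that point $\ell\le\log(3\tau d)\le C(\sqrt d+\eta d)$. □

For $\eta=0$, the two root risks at this point differ by at least $\sqrt{d/8}\ge\ell/C$, which matches (19). For $\eta\ge d^{-1/2}$, the risk of $\delta$ exceeds twice that of $\delta_1$ by at least $d/4\ge\ell/(C\eta)$, which matches (15). These are worst-case statements. Smaller remainders may hold on restricted ranges of $\theta$.

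### 3.5 Application to multivariate linear regression

Let $Y\sim{\rm N}_{n,q}(XB,I_n,\Sigma)$, where the $n\times p$ design $X$ has rank $p$ and $\Sigma$ is known and positive definite. Assume $q\ge2$ and $p\ge q+2$. The sufficient statistic $(X^\top X)^{-1/2}X^\top Y\Sigma^{-1/2}$ has independent normal entries with unit variance and mean
$$M=(X^\top X)^{1/2}B\Sigma^{-1/2}.$$
We use the invariant loss $\|X(\hat B-B)\Sigma^{-1/2}\|^2=\|\hat M-M\|^2$.

**Corollary 1.** *For $0<\eta\le1/200$, there is an explicit estimator that strictly dominates the generalized Bayes estimator for $\pi_{\rm SVS}(M)$ and has the following property. For all $a$ and $b$, if $B$ has $a$ nonzero rows and $b$ nonzero columns, then its risk is at most*
$$(1+122\eta)\Big\{ab+4\log\binom pa+4\log\binom qb\Big\}+\frac C\eta\log(pq+\|M\|^2).$$

*Proof.* For finitely many subspaces $\mathcal V_j$ with weights $w_j$ summing to one, the exponentially weighted estimator of Leung and Barron (2006) has risk at most
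$$\min_j\{{\rm dist}(M,\mathcal V_j)^2+\dim\mathcal V_j+4\log(1/w_j)\}.$$
For each choice of $a$ rows and $b$ columns, take the subspace on which $B$ vanishes outside their intersection. Give it the weight $\{(p+1)(q+1)\binom pa\binom qb\}^{-1}$. Use the resulting estimator as $\delta_1$ in Theorem 1, and note that rescaling $B$ preserves its support. □

Thus predictor selection and response selection are obtained together, for any full-rank design and known error covariance. The estimator is nowhere worse than singular value shrinkage, whose risk depends only on the singular values of $M$. Other choices of $\delta_1$ are equally allowed, such as the group lasso or the joint rank and variable selection methods of Bunea, She and Wegkamp (2012).

## 4 Improving on the block-wise Stein prior

Now let $\pi_0=\pi_{\rm BS}$ and $D=\sum_b\min(d_b,2)$.

**Theorem 4.** *If $D\ge3$, then Theorems 1 and 2 hold with $\pi_{\rm BS}$ in place of $\pi_{\rm SVS}$. The constants do not depend on the number or sizes of the blocks.*

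*Proof.* The proofs of those theorems use only that $\pi_0$ is regular with index at least three. A block with $d_b\ge3$ carries the prior $\pi_{\rm SVS}$ with $(n,m)=(d_b,1)$. By Lemma 5 it is regular with index $2$. A block with $d_b\le2$ carries the uniform prior, for which $\delta_0(y)=y$. It is regular with index $d_b$, with $\Phi_0=d_b$.

For the product prior, $H_0$ is block diagonal. The quantities $\langle y,y-\delta_0\rangle$, $R_0$ and $\|H_0\|^2$ are sums over the blocks. Take $\Phi_0$ to be the sum of the corresponding variables for the blocks. These are independent, so their means and variances add. Hence (R1)–(R3) hold with index $D$. □

If $D\le2$, then either there is a single block or $d\le2$. In both cases $\delta_0$ is admissible (Brown, 1971). So a block-wise Stein estimator either admits no improvement at all, or admits an improvement toward every estimator.

In wavelet regression, the blocks are resolution levels and the dimension grows with $N$. We call a set star-shaped if it contains $t\theta$ for all $0\le t\le1$ whenever it contains $\theta$.

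**Corollary 2.** *Suppose that $D\ge3$ and that $d$ grows at most polynomially in $N$. Let $\delta_{1,N}$ be any sequence of estimators, and form $\hat\theta_\eta$ with $\eta=\min(1/200,1/\log N)$. Then $\hat\theta_\eta$ strictly dominates the generalized Bayes estimator for $\pi_{\rm BS}$ at every $N\ge2$. Moreover,*
$$\sup_{\theta\in\Theta_N}R^{(N)}(\theta,\hat\theta_\eta)\le(1+o(1))\,r_N,\qquad r_N=\sup_{\theta\in\Theta_N}R^{(N)}(\theta,\delta_{1,N}),$$
*for every uniformly bounded sequence of star-shaped sets $\Theta_N$ with $Nr_N/(\log N)^2\to\infty$.*

*Proof.* Dominance is (14). If $\theta\in\Theta_N$, then $\theta/\sqrt{1+\eta}\in\Theta_N$, and the remainder in (15) is $O((\log N)^2/N)=o(r_N)$. □

The estimator does not depend on $\Theta_N$. It therefore inherits the adaptive rates $N^{-2\alpha/(2\alpha+1)}$ of any wavelet method over Sobolev or Besov balls that are bounded in $L^2$, together with their asymptotic constants. When $d=N$, a remainder of order $\sqrt d/N$ would destroy these rates for every smoothness $\alpha>1/2$.
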